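# How Gaussian Can a Point Spread Function Be? Pupil-Independent Bounds with Applications to Two-Photon Microscopy Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract** Gaussian fitting methods such as FIGARO assume that the point spread function (PSF) of a microscope is close to a Gaussian density. We ask how close it can be when the pupil is chosen freely, for monochromatic light in a homogeneous medium and errors measured on the whole space. We prove a monotonicity formula, with a sharp dimension-free exponent, for waves whose frequencies lie on a convex surface. It implies that every Gaussian approximation of a 3D square-integrable intensity has relative least-squares error at least $1/9$. Every two-photon PSF is therefore at a universal positive Hellinger distance from the Gaussian densities, and its Kullback-Leibler divergence to each of them is infinite. We then describe the global minimizers of the continuous FIGARO criterion as its weight $\lambda$ tends to zero, for a noise-free two-photon PSF, a $\mathscr C^1$ pupil on a circular aperture, and no bound on the widths. If the amplitude range contains the true value in its interior and stays below $10/3$ times this value, the fitted widths grow like $\lambda^{-1/10}$, and the limit shape does not depend on the phase aberrations. Above this threshold, the amplitude estimate is inconsistent.

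**Keywords** Gaussian fitting · Kullback-Leibler divergence · Uncertainty principle · PSF identification · Two-photon fluorescence microscopy

## 1 Introduction

The PSF of a fluorescence microscope is commonly summarized by a Gaussian shape, whose widths measure the resolution and whose tilt is read as a sign of aberrations. Let $g(\cdot,\mu,C)$ be the normal density on $\mathbb R^3$ with mean $\mu$ and precision matrix $C$. Chouzenoux, Lau, Lefort and Pesquet [5] model the image of a point source as $y=\bar a+\bar b\,\bar p+\text{noise}$, where the probability density $\bar p$ is assumed close to a Gaussian one. Their FIGARO method is built on the criterion

$$\tfrac12\|y-a-bp\|_2^2+\lambda\,\mathrm{KL}\big(p\,\|\,g(\cdot,\mu,C)\big),\tag{1.1}$$

in which the density $p$ is itself an unknown. The same prior is used in [2].

In a two-photon microscope, $\bar p$ is the normalized square of the intensity of a wave. This is a constraint, but a loose one, since the amplitude, phase and polarization in the pupil can all be designed. Can such a design make the PSF nearly Gaussian? And what does (1.1) select when it is given a true PSF?

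The related works known to us fall into two groups. The first one examines particular instruments. The closest is by Zhang, Zerubia and Olivo-Marin [11], who computed least-squares Gaussian approximations of diffraction-limited PSFs and found no accurate one for the 3D widefield microscope. The algebraic axial decay of two-photon excitation is also well known, and underlies the Gaussian-Lorentzian model [4]. These findings concern given pupils, so they leave open that a better pupil could do arbitrarily well.

The second group concerns general waves. By results of Rellich [9] and of Agmon and Hörmander [1], the energy of a nonzero Helmholtz solution in a ball of radius $R$ grows at least linearly as $R\to+\infty$. The radius at which this growth sets in depends on the wave, so no uniform distance to Gaussian shapes follows directly.

In this paper, we obtain an inequality which holds at every scale, around every center and for every anisotropy, and whose constant is optimal. It yields lower bounds on the Gaussian fitting error which are uniform over all pupils, apertures and wavelengths. To our knowledge, these are the first such bounds. We also find the leading behavior of the global minimizers of (1.1) as $\lambda\to0$, for noise-free data on the whole space and regular pupils.

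Section 2 introduces the class of intensities. The monotonicity formula is proved in Section 3, and the lower bounds in Section 4. Section 5 is devoted to FIGARO, and Section 6 concludes.

## 2 Problem Formulation

A convex body is a compact convex set with nonempty interior. We write $B_\rho$ for the centered ball of radius $\rho$, and $\langle\cdot,\cdot\rangle$ for the $\mathrm L^2$ pairing.

**Definition 1 (Wave intensity)** The class $\mathscr I_Q$ consists of the nonzero finite sums of functions $|u|^2$, where

$$(\forall x\in\mathbb R^Q)\quad u(x)=\int e^{i\xi\cdot x}\,\mathrm d\nu(\xi)\tag{2.1}$$

and $\nu$ is a complex measure carried by the boundary of a convex body. The body may differ from one term to another.

The class $\mathscr I_Q$ is stable under multiplication by positive constants and under invertible affine changes of $x$. Its elements are bounded and continuous.

**Remark 1** The focal field of an objective has the form (2.1), with $\nu$ carried by a spherical cap [8,10]. In the paraxial model, the cap becomes a bounded piece of a paraboloid. Sums account for polarization components and for incoherent superpositions. No regularity is required of $\nu$, so any mask, apodization or aberration is allowed. Inhomogeneous media and the spatio-temporal shaping of pulses are not covered.

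Up to normalization, $I\in\mathscr I_3$ is a widefield PSF and $I^m$ is an $m$-photon PSF. For $I\in\mathscr I_3\cap \mathrm L^2$, the *two-photon PSF* is the density $\bar p=I^2/\|I\|_2^2$.

Throughout, $\kappa$ is the positive solution to

$$\kappa(1+\tanh\kappa)=1.\tag{2.2}$$

In terms of the Lambert function, $\kappa=(1+\mathrm W(1/e))/2=0.63923\ldots$

## 3 A Sharp Monotonicity Formula

### 3.1 Preliminaries

Let $K\subset\mathbb R^Q$ be a convex body, and let $d$ be the signed distance to $\partial K$, positive inside $K$. The function $d$ is concave, $|\nabla d|=1$ almost everywhere, and its level sets are negligible. For a complex-valued $V\in \mathrm H^1(\mathbb R^Q)$, set

$$j=\operatorname{Re}\big(\overline V\,\nabla d\cdot\nabla V\big).$$

The next lemma is the classical use of the concavity of $d$, familiar from eigenvalue bounds and Hardy inequalities [3,6].

**Lemma 1** *Assume that $V$ and $\nabla V$ decay exponentially at infinity. Let $\beta\colon\mathbb R\to[0,+\infty)$ be Lipschitz and piecewise $\mathscr C^1$. Then*

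$$\int\beta'(d)|V|^2+2\beta(d)\,j\ \ge\ 0.\tag{3.1}$$

*Proof* Since $\Delta d\le0$ as a distribution and $\nabla d$ is bounded, $\int\nabla d\cdot\nabla\psi\ge0$ for every nonnegative $\psi\in \mathrm W^{1,1}(\mathbb R^Q)$. Take $\psi=\beta(d)|V|^2$. □

We now choose the multipliers. With $r=\kappa-s$ and $t=\tanh r$, define three functions of $s\in\mathbb R$ by

$$(\alpha,\beta,\tau)(s)=\begin{cases}\big(\kappa-s,\ \ \kappa-\frac12-s,\ \ 1\big),& s\le0,\\[2pt] \big(1-rt,\ \ \frac12(r+rt^2-t),\ \ -t\big),&0<s<\kappa,\\[2pt] (1,\ 0,\ 0),&s\ge\kappa.\end{cases}\tag{3.2}$$

**Lemma 2** *The functions $\alpha$ and $\beta$ are Lipschitz and nonnegative, $\alpha(0)=\kappa$, and on $\mathbb R\setminus\{0,\kappa\}$,*

$$2\beta-\alpha'=2\alpha\tau,\qquad \alpha-1-\beta'=\alpha\tau^2.\tag{3.3}$$

*Proof* By (2.2), $\tanh\kappa=(1-\kappa)/\kappa$. Hence $\alpha(0^+)=\kappa$ and $\beta(0^+)=\kappa-\frac12$, so both functions are continuous at $0$. They are clearly continuous at $\kappa$. Nonnegativity follows from $\frac12<\kappa<1$ and $t\le r$.

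The identities are immediate outside $[0,\kappa]$. On $(0,\kappa)$,

$$\alpha'=t+r(1-t^2),\qquad\beta'=-t^2-rt(1-t^2).$$

Therefore $2\beta-\alpha'=-2t(1-rt)$ and $\alpha-1-\beta'=t^2(1-rt)$. □

**Proposition 1** *Let $V\in \mathrm H^1(\mathbb R^Q)$ satisfy $\Delta V=V$ on $\mathbb R^Q\setminus\partial K$. Then*

$$\int|V|^2\le\kappa\int\big(|V|^2+|\nabla V|^2\big).$$

*Proof* The function $V$ is the convolution of the Bessel kernel with the compactly supported distribution $(1-\Delta)V$. Thus $V$ and $\nabla V$ decay exponentially. Set $e=|V|^2+|\nabla V|^2$. Below, $\alpha,\beta,\tau$ and their derivatives are evaluated at $d$.

Since $\alpha(0)=\kappa$, the function $(\alpha-\kappa)\overline V$ is an $\mathrm H^1$ limit of functions vanishing near $\partial K$. To see this, evaluate $\alpha$ at $\operatorname{sign}(d)(|d|-1/n)_+$ and let $n\to+\infty$. We may therefore use it as a test function in $\Delta V=V$. Taking real parts gives

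$$\int(\alpha-\kappa)e+\alpha'j=0.$$

Combining this with (3.1), and then using (3.3), we get

$$\begin{aligned}\int\kappa e-|V|^2&=\int\alpha e+\alpha'j-|V|^2\\ &\ge\int\alpha|\nabla V|^2-(2\beta-\alpha')j+(\alpha-1-\beta')|V|^2\\ &=\int\alpha\,\big|\nabla V-\tau V\nabla d\big|^2\ \ge\ 0.\qquad\square\end{aligned}$$

### 3.2 Monotonicity Theorem

**Theorem 3.1** *Let $Q\ge1$, and let $I\in\mathscr I_Q$ be such that $\int I/(1+|x|^2)<+\infty$. Then*

$$\int\frac{I(x)}{(1+|x|^2)^2}\,\mathrm dx\le\kappa\int\frac{I(x)}{1+|x|^2}\,\mathrm dx,\tag{3.4}$$

*and the function*

$$R\mapsto R^{2\kappa}\int\frac{I(x)}{R^2+|x|^2}\,\mathrm dx\tag{3.5}$$

*is nondecreasing on $(0,+\infty)$. For every $Q$, both statements fail if $\kappa$ is replaced by a smaller constant.*

*Proof* By linearity, we may assume that $I=|u|^2$ with $u$ as in (2.1). Let $V$ solve $(1-\Delta)V=\nu$, so that its Fourier transform is $u/(1+|x|^2)$. By Plancherel's identity, the two integrals in (3.4) are $(2\pi)^Q\int|V|^2$ and $(2\pi)^Q\int(|V|^2+|\nabla V|^2)$. Proposition 1 gives (3.4).

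Let $N(R)$ be the integral in (3.5). Inequality (3.4) for $I(R\,\cdot)$ reads $RN'(R)\ge-2\kappa N(R)$, which is the claimed monotonicity.

For optimality, write $x=(x_1,x')$ and take

$$u_n(x)=\cos(\kappa x_1)\,n^{(Q-1)/2}\phi(nx').$$

Here $\phi$ is a Schwartz function on $\mathbb R^{Q-1}$ with $\|\phi\|_2=1$ and spectrum in $B_1$ (this factor is omitted if $Q=1$). The spectrum of $u_n$ lies on the boundary of $[-\kappa,\kappa]\times B_n$. As $n\to+\infty$, the ratio of the two integrals in (3.4) tends to

$$\frac{\int\cos^2(\kappa t)(1+t^2)^{-2}\,\mathrm dt}{\int\cos^2(\kappa t)(1+t^2)^{-1}\,\mathrm dt}=\frac12+\frac{\kappa}{1+e^{2\kappa}}=\kappa,$$

where the last equality is (2.2). □

By the affine invariance of $\mathscr I_Q$, the theorem also holds with $|x|^2$ replaced by $(x-\mu)^\top C(x-\mu)$, for every $\mu$ and every $C\succ0$.

## 4 Distance to Gaussian Shapes

From now on, $Q=3$. Our method is to separate $\mathscr I_3$ from a Gaussian function by a linear form. Theorem 3.1 supplies one such form, with a good constant. The next lemma supplies another, with fast decay.

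**Lemma 3** *There exists a real Schwartz function $w_0$ such that $w_0(0)=1$ and $\langle I,w_0\rangle\le0$ for every $I\in\mathscr I_3$.*

*Proof* Let $\psi$ be smooth, with integral $1$ and compact support in the interior of $B_1$. Let $\phi$ be its Fourier transform. For $u$ as in (2.1), $\phi u$ is the Fourier transform of the smooth function $V=\psi*\nu$, which is supported in $\{|d|<1\}$. Lemma 1 with $\beta(s)=(1-s)_+$ gives $\|V\|_2^2\le4\|V\|_2\|\nabla V\|_2$. By Plancherel's identity, $w_0(x)=|\phi(x)|^2(1-16|x|^2)$ has the required properties. □

**Theorem 4.1** *Let $I\in\mathscr I_3$, let $g=g(\cdot,\mu,C)$ be any Gaussian density, and let $G=bg$ with $b>0$.*

*(i) If $I\in \mathrm L^2$, then $\langle I,G\rangle\le\sqrt{80/81}\,\|I\|_2\|G\|_2$. In particular,*

$$\|I-G\|_2\ge\tfrac19\max\big(\|I\|_2,\|G\|_2\big).$$

*(ii) If $I\in \mathrm L^2$, the two-photon PSF $\bar p=I^2/\|I\|_2^2$ satisfies*

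$$\int\sqrt{\bar p\,g}\le\sqrt{80/81}\qquad\text{and}\qquad\mathrm{KL}(\bar p\,\|\,g)=+\infty.$$

*(iii) For every integer $m\ge1$ and every $r\in[1,+\infty)$, there exists $c_{m,r}>0$, depending only on $m$ and $r$, such that $\|I^m-G\|_r\ge c_{m,r}\|G\|_r$.*

*Proof* (i) By affine invariance and scaling, we may assume that $G(x)=e^{-6|x|^2}$. Set $c=\tanh\kappa$ and

$$w(x)=\frac1{\kappa(1+|x|^2)^2}-\frac1{1+|x|^2}=\frac{c-|x|^2}{(1+|x|^2)^2}.$$

Since $(1+|x|^2)^{-1}\in \mathrm L^2(\mathbb R^3)$, Theorem 3.1 applies and gives $\langle I,w\rangle\le0$. Hence

$$(\forall t>0)\quad\|tI-G\|_2\ge\langle G,w\rangle/\|w\|_2.\tag{4.1}$$

Radial integration gives $\|w\|_2^2=\frac{\pi^2}{8}(c^2-2c+5)<5.17$.

Let $\zeta=\sqrt{6\pi}\,e^6\operatorname{erfc}(\sqrt6)=0.93182\ldots$ Under the density $G/\int G$, the means of $(1+|x|^2)^{-1}$ and $(1+|x|^2)^{-2}$ are $12(1-\zeta)$ and $6(13\zeta-12)$. Using $\zeta>0.9318$ and $\kappa<0.6393$, we obtain

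$$\frac{\langle G,w\rangle}{\|G\|_2}=\Big(\frac\pi3\Big)^{3/4}\Big(\frac{6(13\zeta-12)}{\kappa}-12(1-\zeta)\Big)>0.254.$$

Since $0.254/\sqrt{5.17}>1/9$, minimizing over $t$ in (4.1) shows that the sine of the angle between $I$ and $G$ is at least $1/9$. Both inequalities follow.

(ii) The first claim is (i) applied to $\sqrt g$, which is a multiple of a Gaussian density.

Suppose that the divergence is finite. The entropy inequality $\int\varphi\bar p\le\mathrm{KL}(\bar p\|g)+\log\int e^\varphi g$, with $\varphi$ a small multiple of $|x|^2$, shows that $|x|I\in \mathrm L^2$. By the Cauchy-Schwarz inequality,

$$\int\frac{I}{R^2+|x|^2}\le\pi R^{-3/2}\,\big\||x|I\big\|_2.$$

Since $2\kappa<3/2$, the positive nondecreasing function (3.5) would tend to $0$ at infinity, which is impossible.

(iii) Fix a centered Gaussian density $G_0$ narrow enough that $\langle G_0,w_0\rangle>0$. By affine invariance and scaling, we may assume that $G=G_0^m$. Let $s$ be the exponent conjugate to $mr$. Lemma 3 and the pointwise bound $|I-G_0|^m\le|I^m-G|$ yield

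$$0<\langle G_0,w_0\rangle\le\|I-G_0\|_{mr}\|w_0\|_s\le\|I^m-G\|_r^{1/m}\|w_0\|_s.\qquad\square$$

**Remark 2** We do not claim that $1/9$ is optimal, but it is within a factor $3.6$ of the best constant. The uniform measure on the unit sphere produces $I=\sin^2|x|/|x|^2$. Its squared correlation with $e^{-|x|^2/2}$ is $2\pi^{-1/2}(1-e^{-2})^2>0.84$. The best constant in (i) thus lies in $[1/9,2/5)$.

**Remark 3** For standard pupils, the infinite divergence in (ii) also follows from the known far-field decay. The substance of Theorem 4.1 is that its bounds are uniform in $I$.

## 5 Application to FIGARO in Two-Photon Microscopy

By Theorem 4.1(ii), the true PSF has infinite cost in (1.1). We now determine how the criterion resolves this conflict when $\lambda$ is small.

### 5.1 Presentation of the Setup

Let $\mathcal S=\{\theta\in\mathbb S^2\mid\theta_3\ge\cos\vartheta_0\}$ with $0<\vartheta_0<\pi/2$. The pupil function $P$ is the product of $\mathbf 1_{\mathcal S}$ and a $\mathscr C^1$ map from $\mathbb S^2$ to $\mathbb C^3$. We assume that $P\not\equiv0$. With a wavenumber $k>0$, the field and the data are

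$$u(x)=\int_{\mathbb S^2}P(\theta)e^{ik\theta\cdot x}\,\mathrm d\theta,\qquad y=|u|^4/\|u\|_4^4.$$

There is thus no noise, the background has been removed, and the true amplitude is normalized to $1$. For $0\le b_-<1\le b_+<+\infty$, we minimize

$$F_\lambda(b,p,\mu,C)=\tfrac12\|y-bp\|_2^2+\lambda\,\mathrm{KL}\big(p\,\|\,g(\cdot,\mu,C)\big)$$

over $b\in[b_-,b_+]$, probability densities $p$, $\mu\in\mathbb R^3$ and $C\succ0$. This is Problem (2.3) of [5] with known background and with the lower bound $\varepsilon$ on the precision set to zero.

A family $(b_\lambda,p_\lambda,\mu_\lambda,C_\lambda)$ is called *near-optimal* if its cost is $\inf F_\lambda+o(\lambda)$ as $\lambda\to0$. Such families exist, and any family of global minimizers is one of them.

### 5.2 Preliminaries

We begin with the classical far-field expansion, in the form that we need.

**Lemma 4** *We have $y(x)=O\big((1+|x|)^{-4}\big)$ and, for almost every $\theta\in\mathbb S^2$,*

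$$\lim_{r\to+\infty}r^4y(r\theta)=\ell(\theta):=\frac{(2\pi/k)^4}{\|u\|_4^4}\big(|P(\theta)|^4+|P(-\theta)|^4\big).$$

*Proof* Let $\theta$ lie off the optical axis, with $\pm\theta\notin\partial\mathcal S$. Each meridian joining $\theta$ to $-\theta$ meets $\partial\mathcal S$ at most twice. Integration by parts along the meridians gives

$$ikr\,u(r\theta)=2\pi\big(P(\theta)e^{ikr}-P(-\theta)e^{-ikr}\big)+\int_{-1}^1e^{ikrt}\,\mathrm d\varrho_\theta(t),$$

where the total variation of $\varrho_\theta$ is bounded independently of $\theta$. Since $u$ is continuous and bounded, the first claim follows.

The measure $\varrho_\theta$ has two parts. The one due to the derivative of $P$ inside $\mathcal S$ is absolutely continuous. The one due to the jump of $P$ is the image of an absolutely continuous measure on the circle $\partial\mathcal S$ under the nonconstant sinusoid $\theta'\mapsto\theta\cdot\theta'$, so it is absolutely continuous too. The last integral thus tends to $0$ by the Riemann-Lebesgue lemma. Finally, at least one of $P(\theta)$ and $P(-\theta)$ vanishes. □

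For $z,q\ge0$, define

$$H(z,q)=\min_{f\ge0}\ \tfrac12(z-f)^2+qf=\tfrac12\big(z^2-(z-q)_+^2\big).$$

The minimum is attained at $f=(z-q)_+$, and $0\le H(z,q)\le\min(qz,z^2/2)$. Set $y_\infty(x)=\ell(x/|x|)|x|^{-4}$ and $q_T(x)=\frac12x^\top T^{-1}x$. The limit criterion is

$$(\forall T\succ0)\quad\Gamma(T)=\tfrac12\log\det T+\int_{\mathbb R^3}H(y_\infty,q_T).$$

Splitting each ray at the radius $(\ell/q_T)^{1/6}$ gives

$$\Gamma(T)=\tfrac12\log\det T+\frac{36}{35}\int_{\mathbb S^2}\ell(\theta)^{7/6}q_T(\theta)^{5/6}\,\mathrm d\theta.\tag{5.1}$$

Problems of this type go back to Lewis [7].

**Lemma 5** *The function $\Gamma$ has a unique minimizer $T_\ell$. Moreover, $T_{s\ell}=s^{7/5}T_\ell$ for every $s>0$.*

*Proof* Since $\ell>0$ on a set of positive measure, the integral in (5.1) is at least a positive multiple of $\|T^{-1}\|^{5/6}$. Hence $\Gamma$ has compact sublevel sets.

Two distinct matrices can be joined by a curve $T_t^{-1}=U^\top e^{t\Lambda}U$, with $U$ invertible and $\Lambda\ne0$ diagonal. Along this curve, $\log\det T_t$ is affine. For almost every $\theta$, the function $t\mapsto\log q_{T_t}(\theta)$ is convex, analytic and nonconstant, so $q_{T_t}(\theta)^{5/6}$ is strictly convex in $t$. This proves uniqueness. The scaling law is read off (5.1). □

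If $p$ has a finite divergence to a Gaussian density, it has a mean $\mu_p$ and a covariance $S_p\succ0$. Let $g_p$ be the Gaussian density with these moments, and set

$$\mathcal N(p)=\mathrm{KL}(p\|g_p)=\int p\log p+\tfrac12\log\det(2\pi eS_p).$$

For every Gaussian density $g$, $\mathrm{KL}(p\|g)=\mathcal N(p)+\mathrm{KL}(g_p\|g)$. A near-optimal family therefore satisfies

$$C_\lambda^{1/2}S_{p_\lambda}C_\lambda^{1/2}\to\mathrm{Id},\tag{5.2}$$

and $(b_\lambda,p_\lambda)$ minimizes the reduced cost

$$E_\lambda(b,p)=A+\mathcal N(p),\qquad A=\frac{\|y-bp\|_2^2}{2\lambda},$$

up to $o(1)$. We will use the notation

$$L=\log(1/\lambda),\qquad R=\lambda^{-1/5},\qquad f=bp,\qquad v=\sqrt{\det S_p},\qquad M=\int xx^\top f.$$

**Lemma 6** *Along a sequence $\lambda\to0$, let $(b,p)$ be feasible with $E_\lambda(b,p)=O(L)$. Then the following hold.*

*(a) $\log v\le b\,\mathcal N(p)+o(L)$.*

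*(b) $\|f-y\|_1=O\big((\lambda Lv)^{2/7}+\lambda^{1/5}\sqrt L\big)$.*

*(c) If $b\to1$, then $(1-o(1))M\preceq S_p\preceq(1+o(1))M$, and $S_p\succeq c\,R(1+A)^{-1/5}\,\mathrm{Id}$ for some constant $c>0$ and all small $\lambda$.*

*(d) If $\log v\le(1-\epsilon)L$ for a fixed $\epsilon>0$, then $b\to1$, $\|p-y\|_1\to0$, and $\liminf\int p\log p\ge\int y\log y$.*

*Proof* Both terms of $E_\lambda$ are nonnegative, so $\|f-y\|_2^2=O(\lambda L)$. It follows that $\int_{B_L}f\to1$, that is, $p(B_L)=(1+o(1))/b$.

(a) The data processing inequality gives

$$\mathcal N(p)\ge p(B_L)\log\frac1{g_p(B_L)}-\log2.$$

It remains to note that $g_p(B_L)=O(L^3/v)$ and $\mathcal N(p)=O(L)$.

(b) The ellipsoid $\{(x-\mu_p)^\top S_p^{-1}(x-\mu_p)\le t^2\}$ has volume $\frac{4\pi}3vt^3$, and its complement has $p$-mass at most $3/t^2$. Hence

$$\int(f-y)_+=O\big(t^{-2}+(\lambda Lvt^3)^{1/2}\big),$$

and we choose $t=(\lambda Lv)^{-1/7}$. Splitting the space at radius $R$ and using Lemma 4, we also get $\int(y-f)_+=O\big(R^{-1}+(\lambda LR^3)^{1/2}\big)=O(\lambda^{1/5}\sqrt L)$.

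(c) By Lemma 4, as $\rho\to+\infty$,

$$\rho^{-1}\int_{B_\rho}xx^\top y\ \to\ \int_{\mathbb S^2}\theta\theta^\top\ell\ \succ0.$$

Take $\rho=\eta R(1+A)^{-1/5}$ with $\eta>0$ fixed. Then $\rho\to+\infty$ because $A=O(L)$. There are constants $c_1,c_2>0$ such that, for small $\lambda$ and every unit vector $e$,

$$e^\top Me\ge c_1\rho-c_2(\lambda A)^{1/2}\rho^{7/2}\ge(c_1-c_2\eta^{5/2})\rho.$$

Choosing $\eta$ small gives the required lower bound for $M$. In particular, $L^2=o(e^\top Me)$ uniformly in $e$. Next,

$$|e\cdot\mu_p|\le L+\big((1-p(B_L))\,e^\top Me/b\big)^{1/2},$$

and $p(B_L)\to1$. Thus $(e\cdot\mu_p)^2=o(e^\top Me)$ uniformly in $e$. We conclude from $S_p=M/b-\mu_p\mu_p^\top$.

(d) By (b), $|b-1|$ and $\|p-y\|_1$ are $O(\lambda^{\epsilon'})$ for some $\epsilon'>0$. By (c), eventually $S_p\succeq\mathrm{Id}$, so $\int|x|^2p=O(v^2)=O(\lambda^{-2})$.

Let $h=y+\lambda(1+|x|)^{-4}$. Since $p\log p\ge p\log h+p-h$ and $h\ge y$,

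$$\int p\log p\ge\int y\log y-\int|p-y|\,|\log h|-O(\lambda).$$

On the ball of radius $\lambda^{-3}$, $|\log h|=O(L)$, and this region contributes $O(\lambda^{\epsilon'}L)$ to the last integral. Outside the ball, $|\log h|=O(|x|^{1/2})$. The contribution of $p$ there is $O(\lambda^{9/2}\lambda^{-2})$, and that of $y$ is the tail of a convergent integral. All three tend to $0$. □

### 5.3 Asymptotic Theorem

**Theorem 5.1** *In the setup of Section 5.1, let $(b_\lambda,p_\lambda,\mu_\lambda,C_\lambda)$ be near-optimal as $\lambda\to0$.*

*(i) If $b_+<10/3$, then $b_\lambda\to1$, $\|p_\lambda-y\|_1\to0$, and*

$$\lambda^{1/5}C_\lambda^{-1}\to T_\ell.$$

*Moreover,*

$$\frac{\inf F_\lambda}{\lambda}=\frac3{10}\log\frac1\lambda+\int y\log y+\frac32\log(2\pi)+\Gamma(T_\ell)+o(1).\tag{5.3}$$

*(ii) If $b_+>10/3$, then $b_\lambda\to b_+$ and $(\det C_\lambda)^{-1/2}=\lambda^{-1+o(1)}$.*

*Proof* (i) Set $y_R=R^4y(R\,\cdot)$ and $f_R=R^4f(R\,\cdot)$. Since $\lambda R^5=1$, a change of variables gives, for every $T\succ0$,

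$$A+\frac12\int x^\top(RT)^{-1}x\,f(x)\,\mathrm dx=\int\tfrac12(y_R-f_R)^2+q_Tf_R\ \ge\int H(y_R,q_T).\tag{5.4}$$

Equality holds when $f_R=(y_R-q_T)_+$. By Lemma 4, $y_R\to y_\infty$ almost everywhere, and $y_R=O(|x|^{-4})$ uniformly in $R$.

*Upper bound.* Take $T=T_\ell$, $f_R=(y_R-q_T)_+$, $b=\int f$ and $p=f/b$. Then $0\le f\le y$ and $f\to y$ pointwise. Hence $b\le1$ and $b\to1$, so $b$ is eventually feasible. Also $\int p\log p\to\int y\log y$, by domination with a multiple of $y^{9/10}$. By the equality case of (5.4),

$$\frac{F_\lambda\big(b,p,0,(RT)^{-1}\big)}\lambda\le\frac1b\int H(y_R,q_T)+\int p\log p+\frac32\log(2\pi R)+\frac12\log\det T.$$

The integrand $H(y_R,q_T)$ is dominated by a multiple of $\min(|x|^{-2},|x|^{-8})$, which is integrable. As $\frac32\log R=\frac3{10}L$, we obtain the inequality "$\le$" in (5.3).

*Compactness.* Now let $(b,p)=(b_\lambda,p_\lambda)$ and $T=S_p/R$. We have $E_\lambda\le\frac3{10}L+O(1)$, so Lemma 6(a) gives $\log v\le(\frac3{10}b_++o(1))L$. Since $b_+<10/3$, Lemma 6(d) applies, and then so does Lemma 6(c). In particular, $b\to1$ and $\|p-y\|_1\to0$. Write

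$$E_\lambda=\Big(A+\frac32\Big)+\frac12\log\det T+\int p\log p+\frac32\log(2\pi R).\tag{5.5}$$

The upper bound and Lemma 6(d) show that $A+\frac12\log\det T$ is bounded above. By Lemma 6(c), $T\succeq c(1+A)^{-1/5}\mathrm{Id}$. Hence $A-\frac3{10}\log(1+A)$ is bounded above, and $A$ is bounded. The matrix $T$ is then bounded below and has a bounded determinant, so it stays in a compact set of positive definite matrices.

*Lower bound.* By Lemma 6(c), $\frac12\operatorname{tr}(S_p^{-1}M)\to\frac32$. Thus (5.4) gives

$$A+\frac32\ge\int H(y_R,q_T)-o(1).$$

Consider a subsequence along which $T\to T'$. By (5.5), Fatou's lemma and Lemma 6(d),

$$\liminf\Big(E_\lambda-\frac3{10}L\Big)\ge\int y\log y+\frac32\log(2\pi)+\Gamma(T').$$

Comparison with the upper bound gives $\Gamma(T')\le\Gamma(T_\ell)$, so $T'=T_\ell$ by Lemma 5. This proves (5.3) and $S_p/R\to T_\ell$. The claim on $C_\lambda$ follows from (5.2).

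(ii) Let $\rho=\lambda^{-1/3}$, $g_0=g(\cdot,0,\rho^{-2}\mathrm{Id})$ and $m=\int_{B_\rho}y$. Take $b=b_+$ and

$$f=y\mathbf 1_{B_\rho}+(b_+-m)g_0.$$

Then $\|y-f\|_2^2=O(\rho^{-3})=O(\lambda)$. By convexity of the divergence,

$$\mathrm{KL}(p\|g_0)\le\frac m{b_+}\,\mathrm{KL}\big(y\mathbf 1_{B_\rho}/m\,\big\|\,g_0\big)\le\frac L{b_+}+O(1).$$

A near-optimal family $(b,p)=(b_\lambda,p_\lambda)$ therefore satisfies $E_\lambda\le L/b_++O(1)$.

Suppose that $\lambda Lv\to0$ along a subsequence. Lemma 6(b) gives $b\to1$, Lemma 6(c) gives $\log v\ge\frac3{10}L-o(L)$, and Lemma 6(a) gives $\mathcal N(p)\ge\frac3{10}L-o(L)$. This contradicts $1/b_+<3/10$. Hence $\lambda Lv$ is bounded away from zero, and Lemma 6(a) yields

$$L-o(L)\le\log v\le\frac b{b_+}L+o(L).$$

It follows that $b\to b_+$ and $\log v=L+o(L)$. We conclude with (5.2). □

**Corollary 1** *In case (i), the three principal widths of the fitted Gaussian are asymptotic to positive multiples of $\lambda^{-1/10}$. The normalized covariance $(\det C_\lambda)^{1/3}C_\lambda^{-1}$ converges to a matrix which depends only on $|P|$. If $|P|$ is invariant under rotations about the optical axis, this limit has the form $\operatorname{Diag}(t_1,t_1,t_3)$, whatever the phase of $P$.*

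*Proof* The function $\ell$ is determined by $|P|$ up to a positive factor. By Lemma 5, this factor does not affect $T_\ell/(\det T_\ell)^{1/3}$. By uniqueness, $T_\ell$ is invariant under every rotation which preserves $\ell$. □

**Remark 4** In case (i), $p_\lambda$ recovers the PSF, including its aberrations, while the Gaussian parameters end up describing only its tails. For a rotationally symmetric $|P|$, coma and astigmatism produce neither tilt nor lateral ellipticity in the limit. In case (ii), the criterion prefers to add a faint and very wide Gaussian halo, which dilutes the non-Gaussian part of $p$.

**Remark 5** Theorem 5.1 concerns global minimization on the whole space. A bound $\varepsilon>0$ on the precision stops the growth of the widths. The theorem does not cover finite observation windows, nor the critical points which the discrete algorithm of [5] may reach. It therefore does not invalidate the measurements reported there.

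## 6 Conclusion

For monochromatic light in a homogeneous medium, no pupil design can bring a 3D widefield or multiphoton PSF arbitrarily close to a Gaussian shape. The obstruction is the convexity of the surface which carries the frequencies of the wave, and a sharp monotonicity formula quantifies it. For noise-free two-photon data and regular pupils, the continuous FIGARO criterion without a width bound has two regimes as $\lambda\to0$, separated by the amplitude ratio $10/3$. The fitted Gaussian spreads without bound in both. The best constant in Theorem 4.1(i), the critical case $b_+=10/3$, and the effect of a finite observation window remain to be determined.
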